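\documentclass{article}
\usepackage[a4paper,margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Classical models along lines, spectral curves, and sandwiched R\'enyi entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
He, Saunderson and Fawzi obtained self-concordant barriers for the sandwiched R\'enyi entropies of order $\alpha\in[\frac12,2]$ by studying their restrictions to lines. We ask whether such a restriction can detect that the matrices involved do not commute. We show that it cannot if and only if $\alpha\geq2$: in this range, every restriction of the sandwiched quasi-relative entropy to a line is exactly a positive mixture of restrictions of the scalar function $x^\alpha y^{1-\alpha}$. More generally, we determine all nonzero exponents for which $\tr[(Y^{q/2}X^pY^{q/2})^s]$ has the corresponding property. The result extends Stahl's theorem (the Bessis--Moussa--Villani conjecture) from one matrix pencil to two. The proof does not use Stahl's theorem, and obtains the mixing measure from a nonnegative two-form on a spectral curve. As an application, we bound the derivatives of every order of the sandwiched quasi-relative entropy by its Hessian, with optimal constants, for all $\alpha\geq2$.
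\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X$ and $Y$ be positive definite $n\times n$ matrices, and let $\alpha\in(0,1)\cup(1,\infty)$. The sandwiched quasi-relative entropy and the sandwiched R\'enyi entropy~\cite{MDSFT,WWY} are
\begin{equation*}
 \Psi_\alpha(X,Y)\coloneqq\tr\Bigl[\Bigl(Y^{\frac{1-\alpha}{2\alpha}}XY^{\frac{1-\alpha}{2\alpha}}\Bigr)^\alpha\Bigr],
 \qquad D_\alpha(X\|Y)\coloneqq\frac{\log\Psi_\alpha(X,Y)}{\alpha-1}.
\end{equation*}
By a \emph{line} we mean a map $t\mapsto(X+tH,Y+tV)$ on $(-1,1)$, where $H$ and $V$ are Hermitian, $X\pm H\succeq0$ and $Y\pm V\succeq0$. He, Saunderson and Fawzi~\cite{HSF} proved that $\Psi_\alpha$ is operator concave along every line for $\alpha\in[\frac12,1]$, and operator convex along every line for $\alpha\in[1,2]$. For $\alpha>2$ this description breaks down, since even $(1+t)^\alpha$ is not operator convex.

In this paper we compare these restrictions with a different class of functions, namely those produced by commuting matrices. If $X,H,Y,V$ are all diagonal, then
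\begin{equation}\label{eqn:classical}
 \Psi_\alpha(X+tH,Y+tV)=\int_{[-1,1]^2}(1+ut)^\alpha(1+vt)^{1-\alpha}\,d\mu(u,v),\qquad t\in(-1,1),
\end{equation}
where $\mu$ is a positive measure with at most $n$ atoms. We call $\Psi_\alpha$ \emph{classical along lines} if, for every $n$ and every line, \eqref{eqn:classical} holds for some finite positive Borel measure $\mu$. When this is the case, every linear inequality among values and derivatives along a line that holds for scalars also holds for matrices, with the same constants. Joint convexity and the third-order inequalities used in interior-point theory are both of this kind. It is therefore natural to ask which orders have this property.

\begin{thm}\label{thm:sandwiched}
Let $\alpha\in(0,1)\cup(1,\infty)$. Then $\Psi_\alpha$ is classical along lines if and only if $\alpha\geq2$. For $\alpha\geq2$, the measure in~\eqref{eqn:classical} can be chosen with support in $\{-1,1\}\times[-1,1]$.
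\end{thm}
\begin{proof}
See Section~\ref{sec:main-proof}.
\end{proof}

Thus classical behaviour begins at exactly the order where operator convexity ends. The main tool is Theorem~\ref{thm:curve}, which writes the sum of the branches of a multivalued analytic function as a positive mixture of scalar functions that interpolate those branches at complex points.

\subsection{Trace functions along lines}

Theorem~\ref{thm:sandwiched} is part of a classification for the family
\begin{equation*}
 \Psi_{p,q,s}(X,Y)\coloneqq\tr\bigl[(Y^{q/2}X^pY^{q/2})^s\bigr],\qquad p,q,s\neq0.
\end{equation*}
Since $\Psi_{p,q,s}(X,Y)=\Psi_{q,p,s}(Y,X)=\Psi_{-p,-q,-s}(X,Y)$, we may assume $p\geq q$ and $s>0$. We call $\Psi_{p,q,s}$ classical along lines if its restriction to every line has a representation~\eqref{eqn:classical} with integrand $(1+ut)^{ps}(1+vt)^{qs}$.

\paragraph{Convexity properties}

Frank and Lieb~\cite{FL} proved that $\Psi_\alpha$ is jointly convex for every $\alpha>1$, and Zhang~\cite{Zhang} completed the description of the exponents for which $\Psi_{p,q,s}$ is jointly convex or concave. Those proofs are variational. The complex-analytic method of Epstein~\cite{Epstein} and Hiai~\cite{Hiai} covers fewer exponents, but yields integral representations along lines, and these are exploited in~\cite{HSF}. That method confines the eigenvalues of a complexified matrix to a sector whose $s$-th power lies in a half-plane. We use the same kind of sector estimate. In our setting, however, the powers of the eigenvalues may wind many times around the origin, so the theory of Pick functions does not apply to their sum.

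\paragraph{Commutative models}

For a single pencil $A+xB$, the basic result is Stahl's theorem~\cite{Stahl} (see also~\cite{Eremenko}): if $A$ is Hermitian and $B\succeq0$, then $\tr e^{-A-xB}$ is the Laplace transform of a positive measure. Hein\"avaara~\cite{Heinavaara} strengthened this by constructing the tracial joint spectral measure of two Hermitian matrices. His theorem shows that planes in Schatten classes embed isometrically into $L_p$, and gives~\eqref{eqn:classical} when $Y=\mathbb I$ and $V=0$. From this measure, Rey-Bellet~\cite{RB} deduced that, for $A\succ0$ and $B\succeq0$, the function $\tr[(A+xB)^{-s}]$ is a positive mixture of the functions $(1+\ell x)^{-s}$ if $s\geq1$, and is such a mixture for $0<s<1$ only if $A$ and $B$ commute. Schmitt~\cite{Schmitt} used the same measure to write the relative entropy of two matrices as a classical relative entropy. P\u aunescu, R\u adulescu and Thom~\cite{PRT} extended the measure to positive pairs in finite von Neumann algebras.

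All of these results concern the span of two operators, and the embedding theorem fails for three (see~\cite[Section 1]{Heinavaara}). A line in our sense involves four unrelated matrices, two of which enter through a fractional power. We are not aware of earlier work on classical models in this setting.

\paragraph{Main results}

The following theorem answers the question for the whole family.

\begin{thm}\label{thm:classification}
Let $p\geq q$ be nonzero and let $s>0$. Then $\Psi_{p,q,s}$ is classical along lines if and only if one of the following holds:
\begin{enumerate}[label=(\roman*)]
 \item $p=1$, $-1\leq q<0$ and $s\geq1/\abs{q}$;
 \item $-1\leq q\leq p<0$ and $s\geq1/\abs{p+q}$;
 \item $p=q=s=1$.
\end{enumerate}
In all other cases the property already fails for real $2\times2$ matrices.
\end{thm}
\begin{proof}
See Section~\ref{sec:main-proof}.
\end{proof}

The $\alpha$-$z$ R\'enyi entropies~\cite{AD} correspond to $(p,q,s)=(\alpha/z,(1-\alpha)/z,z)$. Among those with $\alpha,z>0$ and $\alpha\neq1$, the theorem singles out the half-line $z=\alpha\geq2$. Neither the Petz quasi-relative entropies nor the root fidelity $\Psi_{1/2}$ are classical along lines. Taking both arguments equal in (ii) shows that $\tr[(A+xB)^{-s}]$ is completely monotone for $s\geq1$, and Stahl's theorem follows by rescaling and letting $s\to\infty$.

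For density matrices, Theorem~\ref{thm:sandwiched} can be phrased in terms of probability distributions. We write $\rho_\lambda=(1-\lambda)\rho_0+\lambda\rho_1$, and similarly for other mixtures.

\begin{cor}\label{cor:states}
Let $\alpha\geq2$, and let $\rho_0,\rho_1,\sigma_0,\sigma_1$ be density matrices with $\rho_0+\rho_1\succ0$ and $\sigma_0+\sigma_1\succ0$. Then there are probability measures $P_0,P_1,Q_0,Q_1$ on a common space and a constant $C$ such that
\begin{equation*}
 D_\alpha(\rho_\lambda\|\sigma_\lambda)=D_\alpha(P_\lambda\|Q_\lambda)-C,\qquad\lambda\in(0,1),
\end{equation*}
where the right-hand side uses the classical R\'enyi divergence. For $\alpha=2$ there are examples in which $C=0$ is impossible.
\end{cor}
\begin{proof}
See Section~\ref{sec:states}.
\end{proof}

We also obtain the optimal dimension-free comparison between the derivatives of $\Psi_\alpha$ and its Hessian.

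\begin{cor}\label{cor:derivatives}
Let $\alpha\geq2$, and let $F(t)=\Psi_\alpha(X+tH,Y+tV)$ be the restriction of $\Psi_\alpha$ to a line. For every integer $k\geq2$,
\begin{equation*}
 \abs{F^{(k)}(0)}\leq c_k(\alpha)F''(0),\qquad
 c_k(\alpha)\coloneqq\frac{d^{k-2}}{dt^{k-2}}\bigg|_{t=0}\frac{(1+t)^{\alpha-2}}{(1-t)^{\alpha+1}}.
\end{equation*}
The constant $c_k(\alpha)$ is optimal in every dimension.
\end{cor}
\begin{proof}
See Section~\ref{sec:derivatives}.
\end{proof}

For example, $c_3(\alpha)=2\alpha-1$ and $c_4(\alpha)=(2\alpha-1)^2+3$. The case $k=3$ is the compatibility inequality conjectured in~\cite[Section 6]{HSF}.

\section{Preliminaries}

Let $\Omega=\mathbb C\setminus(-\infty,0]$. For $\tau\in\Omega$ and $c\in[0,1]$ we write
\begin{equation*}
 \theta=\arg\tau\in(-\pi,\pi),\qquad\delta=\pi-\abs\theta,\qquad L_c(\tau)=1-c+c\tau.
\end{equation*}
Logarithms and powers of numbers and matrices are principal. For a matrix $B$ we put $\im B=(B-B^*)/2i$.

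\subsection{Mixtures of powers}

It is convenient to parametrize lines by $(0,\infty)$. A \emph{pencil} is a function $X_0+xX_1$ of $x>0$, where $X_0,X_1\succeq0$ and $X_0+X_1\succ0$. Let $\mathcal C(a_1,a_2)$ be the cone of functions
\begin{equation}\label{eqn:cone}
 f(x)=\int_{[0,1]^2}L_c(x)^{a_1}L_{c'}(x)^{a_2}\,d\mu(c,c'),\qquad x>0,
\end{equation}
with $\mu$ finite and positive. The mass of $\mu$ is $f(1)$, and $f$ extends holomorphically to $\Omega$.

\begin{lem}\label{lem:cone}
\begin{enumerate}[label=(\roman*)]
 \item The function $\Psi_{p,q,s}$ is classical along lines if and only if $x\mapsto\Psi_{p,q,s}(X_0+xX_1,Y_0+xY_1)$ belongs to $\mathcal C(ps,qs)$ for every pair of pencils.
 \item Suppose $f_i\in\mathcal C(a_{1,i},a_{2,i})$ converge pointwise to a finite function $f$, and $(a_{1,i},a_{2,i})\to(a_1,a_2)$. Then $f\in\mathcal C(a_1,a_2)$. If the $f_i$ have representing measures supported in a fixed closed set, so does $f$.
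\end{enumerate}
\end{lem}
\begin{proof}
For (i), put $X_0=(X-H)/2$, $X_1=(X+H)/2$ and $x=(1+t)/(1-t)$, and treat $Y$ in the same way. Then $X+tH=(1-t)(X_0+xX_1)$ and $(1-t)L_c(x)=1+(2c-1)t$, so the claim follows by homogeneity. For (ii), the masses $f_i(1)$ are bounded, so a subsequence of the measures converges weakly. For fixed $x$, the integrands converge uniformly on $[0,1]^2$.
\end{proof}

The next lemma collects the plane geometry that we need.

\begin{lem}\label{lem:affine}
Let $0<\theta<\pi$, let $\xi=\xi_0+\xi_1\tau$ with $\xi_0,\xi_1\geq0$ not both zero, and put $k=(\arg\xi)/\theta\in[0,1]$.
\begin{enumerate}[label=(\roman*)]
 \item We have $\abs\xi\geq(\xi_0+\xi_1\abs\tau)\,\delta/\pi$.
 \item The numbers $k-\frac12$ and $\xi_1\abs\tau-\xi_0$ have the same sign.
 \item If $k\in[\varepsilon,1-\varepsilon]$ with $\varepsilon>0$, then $\abs\xi\leq\pi\delta\min\{\xi_0,\xi_1\abs\tau\}/\sin(\pi\varepsilon)$.
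\end{enumerate}
Moreover, there is a smooth function $\mathsf c:\Omega\times[0,1]\to[0,1]$ such that $\arg L_{\mathsf c(\tau,k)}(\tau)=k\theta$, $\mathsf c(\tau,0)=0$ and $\mathsf c(\tau,1)=1$.
\end{lem}
\begin{proof}
Items (i) and (ii) follow from
\begin{equation*}
 e^{-i\theta/2}\xi=(\xi_0+\xi_1\abs\tau)\cos(\theta/2)+i(\xi_1\abs\tau-\xi_0)\sin(\theta/2)
\end{equation*}
and $\cos(\theta/2)\geq\delta/\pi$. For (iii), we have $\abs\xi\sin(k\theta)=\xi_1\abs\tau\sin\theta$ and $\abs\xi\sin((1-k)\theta)=\xi_0\sin\theta$. Now use $\sin\theta\leq\theta\delta$, together with the bound $\sin(k\theta)\geq(\theta/\pi)\sin(k\pi)$ given by concavity, and its analogue for $1-k$. Finally, $(\arg L_c(\tau))/\theta$ extends smoothly across $\theta=0$. It equals $0$ at $c=0$ and $1$ at $c=1$, and its derivative in $c$ is $\abs\tau\abs{L_c(\tau)}^{-2}(\sin\theta)/\theta>0$. We let $\mathsf c$ be its inverse in the variable $c$.
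\end{proof}

\subsection{Sectors and spectral curves}\label{sec:curves}

We will replace pencils by nearby functions whose numerical ranges stay away from the edges of the sector between $1$ and $\tau$. Fractional powers then shrink this sector in the expected way. This fact goes back to Kato~\cite{Kato61}, and we use it in the following form.

\begin{lem}\label{lem:sector}
Let $Z_0,Z_1\succ0$, $0<\varepsilon<\frac12$ and $0<\abs r\leq1$, and define
\begin{equation}\label{eqn:regularize}
 Z_\varepsilon(\tau)=\tau^\varepsilon Z_0+\tau^{1-\varepsilon}Z_1,\qquad\tau\in\Omega.
\end{equation}
The spectrum of $Z_\varepsilon(\tau)$ lies in $\Omega$. There is a constant $K$ such that, whenever $0\leq\theta<\pi$ and $y$ is a unit vector,
\begin{equation*}
 \inp y{Z_\varepsilon(\tau)^ry}=\varrho\,(\abs\tau^\varepsilon+\abs\tau^{1-\varepsilon})^r\,e^{irk\theta}
 \quad\text{for some }\varrho\in[K^{-1},K]\text{ and }k\in[\varepsilon,1-\varepsilon].
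\end{equation*}
\end{lem}
\begin{proof}
See Appendix~\ref{appdx:sector}.
\end{proof}

By a \emph{cover} we mean a finite disjoint union $\Gamma$ of Riemann surfaces, together with a proper holomorphic map $\tau:\Gamma\to\Omega$ that is nonconstant on each component and unramified over $(0,\infty)$. We regard functions on $\Omega$ as functions on $\Gamma$.

Suppose $T$ is a holomorphic matrix-valued function on $\Omega$ that is Hermitian on $(0,\infty)$. Take the Riemann surfaces of the irreducible factors of $\det(\lambda\mathbb I-T(\tau))$, repeated according to multiplicity~\cite[Section 8]{Forster}. Their union $\Gamma$ carries a holomorphic function $\lambda$ whose values on each fibre, counted with multiplicity, are the eigenvalues of $T$. By Rellich's theorem~\cite[Theorem II.6.1]{Kato}, these eigenvalues can be labelled holomorphically near each point of $(0,\infty)$. Hence $\Gamma$ is a cover, which we call the \emph{spectral curve} of $T$.

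\section{Spectral curves and positive mixtures}\label{sec:technical}

This section contains the identity on which the positive results rest. Fix $a>1$ and $b>0$. Let $\Gamma$ be a cover, and let $w$ be a holomorphic function on $\Gamma$ that is real over $(0,\infty)$. Then
\begin{equation*}
 \kappa\coloneqq\frac{\im w}{\theta}
\end{equation*}
extends smoothly to $\Gamma$, because $\log\tau$ is a local coordinate wherever $\theta=0$. Assume that $-a\leq\kappa\leq a+b$.

We attach a scalar function to each point of $\Gamma$. Define
\begin{equation}\label{eqn:regions}
 (j,\gamma)=\begin{cases}
 (0,-a)&\text{on }\Gamma_1=\{\kappa\leq0\},\\
 (0,b)&\text{on }\Gamma_2=\{0<\kappa<b\},\\
 (a+b,-a)&\text{on }\Gamma_3=\{\kappa\geq b\},
 \end{cases}
 \qquad k=\frac{\kappa-j}{\gamma}\in[0,1],
\end{equation}
and let $c=\mathsf c(\tau,k)$. Then $\im w=j\theta+\gamma\arg L_c(\tau)$, so there is a unique function $M>0$ on $\Gamma$ with
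\begin{equation}\label{eqn:interpolation}
 w=\log M+j\log\tau+\gamma\log L_c(\tau).
\end{equation}
For $\zeta\in\Gamma$, put
\begin{equation*}
 m_\zeta(x)\coloneqq Mx^jL_c(x)^\gamma,
\end{equation*}
where $M,j,c,\gamma$ are evaluated at $\zeta$. This function is positive on $(0,\infty)$, and its continuation takes the value $e^{w(\zeta)}$ at $\tau(\zeta)$. As $\kappa$ increases from $-a$ to $a+b$, the function $x^jL_c(x)^\gamma$ moves continuously from $x^{-a}$ to $1$, then to $x^b$, and then to $x^{a+b}$. The form
\begin{equation*}
 \varphi\coloneqq dw-\Bigl(\frac j\tau+\frac{\gamma c}{L_c(\tau)}\Bigr)d\tau
\end{equation*}
measures how far $m_\zeta$ is from being tangent to $e^w$. It has type $(1,0)$, so $\re\varphi\wedge\im\varphi\geq0$. Finally, let $dA=d\log\abs\tau\wedge d\theta$.

\begin{thm}\label{thm:curve}
In the setting above, suppose that
\begin{equation}\label{eqn:integrable}
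 \int_\Gamma M\delta^{-2}\,dA<\infty.
\end{equation}
Then, for every $x>0$,
\begin{equation}\label{eqn:identity}
 \sum_{\tau(\zeta)=x}e^{w(\zeta)}=\frac1{2\pi}\int_\Gamma m_\zeta(x)\Bigl(1+\frac1\gamma\Bigr)\re\varphi\wedge\im\varphi.
\end{equation}
\end{thm}

\begin{rem}
The measure in~\eqref{eqn:identity} does not depend on $x$, and it is positive because $a>1$. This is where the threshold $\alpha=2$ comes from. The idea of working on the spectral curve is Stahl's~\cite{Stahl}. The weight $1+1/\gamma$ is the counterpart of the factor $\gamma(\gamma+1)$ in the formulas for traces of $\gamma$-th powers of one pencil in~\cite{Heinavaara,RB}, which guided the construction. What allows us to treat two pencils is that the three families in~\eqref{eqn:regions} can be joined without creating terms along their interfaces.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Fix $x>0$. Write $f(x)$ for the left-hand side of~\eqref{eqn:identity}, and $m$ for the function $\zeta\mapsto m_\zeta(x)$. We will find a primitive of the integrand that has poles over $x$, and then apply Stokes' theorem.

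We begin with regularity. Put $\Theta=(1+\gamma)c+j$. Each of $c$, $\Theta$, $\log M-\re w$ and $\log m-\re w$ is a function of $(\tau,\kappa)$ that is smooth on each of the three closed ranges of $\kappa$. The adjacent formulas agree at $\kappa=0$, where $c=0$ and $\Theta=0$. They also agree at $\kappa=b$, where $c=1$, $j+\gamma=b$ and $\Theta=1+b$. Hence $c,\Theta,M,m$ are locally Lipschitz on $\Gamma$. Two locally Lipschitz functions that coincide on a measurable set have the same differential almost everywhere on it. We may therefore treat $j$ and $\gamma$ as constants in the identities below, all of which hold almost everywhere.

Let $g=\im\bigl((\tau-1)/L_c(\tau)\bigr)$. Differentiating~\eqref{eqn:interpolation} and the definition of $m$ gives
\begin{equation*}
 \varphi=d\log M+\gamma\frac{\tau-1}{L_c(\tau)}\,dc,\qquad
 d\log m=d\log M+\gamma\frac{x-1}{L_c(x)}\,dc.
\end{equation*}
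Since $M$ and $c$ are real, it follows that
\begin{equation}\label{eqn:dlogm}
 \im\varphi=\gamma g\,dc,\qquad d\log m=\varphi+\frac{\gamma(x-\tau)}{L_c(x)L_c(\tau)}\,dc.
\end{equation}
On $\Gamma\setminus\tau^{-1}(x)$, define
\begin{equation*}
 \psi=\Bigl(\frac1{\tau-x}-\frac c{L_c(\tau)}\Bigr)d\tau=\frac{L_c(x)\,d\tau}{(\tau-x)L_c(\tau)},
 \qquad\omega=m\,(g\,d\Theta-\im\psi).
\end{equation*}
Note that $g\,d\Theta=(1+\gamma)g\,dc=(1+1/\gamma)\im\varphi$. The derivative of $c/L_c(\tau)$ in $c$ and the derivative of $(\tau-1)/L_c(\tau)$ in $\tau$ both equal $L_c(\tau)^{-2}$. With $\Xi=L_c(\tau)^{-2}\,dc\wedge d\tau$, this gives
\begin{equation*}
 d\psi=-\Xi,\qquad dg\wedge d\Theta=-(1+\gamma)\im\Xi.
\end{equation*}
Since $\varphi\wedge d\tau=0$, equation~\eqref{eqn:dlogm} gives $d\log m\wedge\psi=-\gamma\Xi$, and so $d(m\psi)=-(1+\gamma)m\Xi$. The terms involving $\Xi$ therefore cancel in $d\omega$, leaving
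\begin{equation}\label{eqn:domega}
 d\omega=dm\wedge g\,d\Theta=m\Bigl(1+\frac1\gamma\Bigr)\re\varphi\wedge\im\varphi.
\end{equation}
The last step uses that $d\log m-\re\varphi$ and $\im\varphi$ are both multiples of $dc$.

Next we integrate. The form $\omega$ is a finite sum of terms $h_1\,dh_2$ with $h_1,h_2$ locally Lipschitz. For such a term, mollification shows that $\int dh_1\wedge dh_2=0$ whenever $h_1$ has compact support. Thus Stokes' theorem applies to compactly supported Lipschitz multiples of $\omega$. Let $\chi$ be a compactly supported Lipschitz function on $\Omega$ that equals $1$ near $x$. Apply Stokes' theorem to $\chi^2\omega$ multiplied by a function of $\abs{\tau-x}$ that rises linearly from $0$ to $1$ on $[\varrho,2\varrho]$, and let $\varrho\to0$. Near a point $\zeta$ over $x$, the form $\omega+m\,d\arg(\tau-x)$ is bounded, and $m$ is continuous with value $e^{w(\zeta)}$ at $\zeta$. Each such point therefore contributes $-2\pi e^{w(\zeta)}$, and we obtain
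\begin{equation}\label{eqn:stokes}
 2\pi f(x)=\int_\Gamma\chi^2\,d\omega+2\int_\Gamma\chi\,d\chi\wedge\omega.
\end{equation}

It remains to remove the cutoff. For large $N$, take
\begin{equation*}
 \chi_N=\min\bigl\{1,\ (N-\abs{\log\abs\tau})_+,\ (N\delta-1)_+\bigr\},
\end{equation*}
and let $E_N\subset\Gamma$ be the set where $\chi_N<1$. The functions $\chi_N$ increase to $1$, and the sets $E_N$ decrease to the empty set. Measure one-forms in the metric $\abs{d\log\tau}$, away from the discrete set of ramification points, and let $K$ denote constants independent of $N$. We have $\abs{d\chi_N}\leq\pi/\delta$ and $K^{-1}M\leq m\leq KM$. On $E_N$, the point $\tau$ stays away from $x$, so Lemma~\ref{lem:affine}(i) gives
\begin{equation*}
 \abs\psi\leq\frac{\abs\tau}{\abs{\tau-x}}+\frac{c\abs\tau}{\abs{L_c(\tau)}}\leq\frac K\delta,
 \qquad\text{and hence}\qquad\abs\omega\leq KM\bigl(\abs\varphi+\delta^{-1}\bigr).
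\end{equation*}
Put $I_N=\int\chi_N^2\,d\omega$ and $J_N=\int_{E_N}M\delta^{-2}\,dA$. Then $I_N$ is finite because $\tau$ is proper, and $J_N\to0$ by~\eqref{eqn:integrable}. Since $1+1/\gamma\geq1-1/a>0$, equation~\eqref{eqn:domega} gives $\int\chi_N^2M\abs\varphi^2\,dA\leq KI_N$. Applying the Cauchy--Schwarz inequality to the last term of~\eqref{eqn:stokes}, we find
\begin{equation*}
 \abs{2\pi f(x)-I_N}\leq K\bigl(\sqrt{I_NJ_N}+J_N\bigr).
\end{equation*}
This shows first that $I_N$ is bounded, and then that $I_N\to2\pi f(x)$. Monotone convergence yields~\eqref{eqn:identity}.
\end{proof}

\section{Proof of Theorems~\ref{thm:sandwiched} and~\ref{thm:classification}}\label{sec:main-proof}

Both theorems reduce to the following lemma, whose three items are proved in Sections~\ref{sec:mixed}, \ref{sec:negative} and~\ref{sec:necessity}.

\begin{lem}\label{lem:main}
Let $p\geq q$ be nonzero and let $s>0$. For a pair of pencils, write $f(x)=\Psi_{p,q,s}(X_0+xX_1,Y_0+xY_1)$.
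\begin{enumerate}[label=(\roman*)]
 \item In case (i) of Theorem~\ref{thm:classification}, $f\in\mathcal C(ps,qs)$, with a measure supported in $\{c=0\}\cup\{c=c'\}\cup\{c=1\}$.
 \item In case (ii) of Theorem~\ref{thm:classification}, $f\in\mathcal C(ps,qs)$, with a measure supported in $\{c=c'\}$.
 \item If $f\in\mathcal C(ps,qs)$ for all pairs of real $2\times2$ pencils, then one of the three cases of Theorem~\ref{thm:classification} holds.
\end{enumerate}
\end{lem}

When $p=q=s=1$, the function $f$ is a polynomial of degree at most two with nonnegative coefficients, and so lies in $\mathcal C(1,1)$. Theorem~\ref{thm:classification} thus follows from Lemmas~\ref{lem:main} and~\ref{lem:cone}(i).

The function $\Psi_\alpha$ has inner exponents $1$ and $(1-\alpha)/\alpha$, and $s=\alpha$. Only case (i) can occur, and it does so exactly when $\alpha-1\geq1$. On the diagonal $c=c'$ the integrand is then
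\begin{equation*}
 L_c=(1-c)L_0^\alpha L_0^{1-\alpha}+cL_1^\alpha L_1^{1-\alpha},
\end{equation*}
so the mass there can be moved to the points $(0,0)$ and $(1,1)$. Since $u=2c-1$, this proves Theorem~\ref{thm:sandwiched}.

\subsection{Proof of Lemma~\ref{lem:main}(i)}\label{sec:mixed}

Put $r=-q$, $a=rs$ and $b=s-a$. By Lemma~\ref{lem:cone}(ii), we may assume that $r<1$, that $a>1$, and that $X_0,X_1,Y_0,Y_1$ are positive definite. By the same lemma, we may replace $Y_0+xY_1$ by the function $Y_\varepsilon(x)$ of~\eqref{eqn:regularize}, for a fixed $\varepsilon\in(0,\frac12)$. Let $\Gamma$ be the spectral curve of
\begin{equation*}
 T(\tau)=Y_\varepsilon(\tau)^{-r/2}(X_0+\tau X_1)Y_\varepsilon(\tau)^{-r/2},
\end{equation*}
which is positive definite for $\tau>0$. Since $T(\bar\tau)=T(\tau)^*$, it is enough to make our estimates for $0<\theta<\pi$. We write $\lesssim$ for an inequality up to a constant independent of the point of $\Gamma$.

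For an eigenvalue $\lambda$ of $T(\tau)$, choose a unit vector $y$ with $(X_0+\tau X_1)y=\lambda Y_\varepsilon(\tau)^ry$. Then $\lambda=\xi/\eta$, where
\begin{equation*}
 \xi=\inp y{X_0y}+\tau\inp y{X_1y},\qquad\eta=\inp y{Y_\varepsilon(\tau)^ry}.
\end{equation*}
The two coefficients of $\xi$ lie in a fixed compact subset of $(0,\infty)$, and $\arg\xi=k_X\theta$ with $k_X\in[0,1]$. Lemma~\ref{lem:sector} gives $\arg\eta=rk_Y\theta$ with $k_Y\in[\varepsilon,1-\varepsilon]$, and
\begin{equation}\label{eqn:lambda-bound}
 \abs\lambda\lesssim\abs\xi\,(\abs\tau^\varepsilon+\abs\tau^{1-\varepsilon})^{-r}.
\end{equation}
In particular $\lambda\in\Omega$, so $w=s\log\lambda$ is holomorphic on $\Gamma$ and real over $(0,\infty)$. Moreover,
\begin{equation*}
 \kappa=sk_X-ak_Y\in[-a,a+b].
\end{equation*}
We are therefore in the setting of Section~\ref{sec:technical}, with $M=\abs\lambda^s\abs\tau^{-j}\abs{L_c(\tau)}^{-\gamma}$. We claim that
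\begin{equation}\label{eqn:decay}
 M\lesssim\delta^a\min\{\abs\tau,\abs\tau^{-1}\}^{a(1-\varepsilon)}.
\end{equation}
There are three cases.
\begin{itemize}
 \item Suppose $k_X\leq r\varepsilon/2$. Then $-\kappa/a=k_Y-k_X/r\in[\varepsilon/2,1-\varepsilon]$. So the point lies in $\Gamma_1$, and this number is the $k$ of~\eqref{eqn:regions}. Lemma~\ref{lem:affine}(ii) applied to $\xi$ gives $\abs\tau\lesssim1$, and hence $\abs\lambda\lesssim\abs\tau^{-r\varepsilon}$. Lemma~\ref{lem:affine}(iii) gives $\abs{L_c(\tau)}\lesssim\delta\abs\tau$. Thus $M=\abs\lambda^s\abs{L_c(\tau)}^a\lesssim\delta^a\abs\tau^{a(1-\varepsilon)}$.
 \item Suppose $k_X\geq1-r\varepsilon/2$. Then $(s-\kappa)/a=k_Y+(1-k_X)/r\in[\varepsilon,1-\varepsilon/2]$. So the point lies in $\Gamma_3$, and this number is $k$. The same two items give $\abs\tau\gtrsim1$, $\abs{\lambda/\tau}\lesssim\abs\tau^{-r(1-\varepsilon)}$ and $\abs{L_c(\tau)}\lesssim\delta$. Thus $M=\abs{\lambda/\tau}^s\abs{L_c(\tau)}^a\lesssim\delta^a\abs\tau^{-a(1-\varepsilon)}$.
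 \item In the remaining case, Lemma~\ref{lem:affine}(i) and (iii) applied to $\xi$ give
 \begin{equation*}
  \delta(1+\abs\tau)\lesssim\abs\xi\lesssim\delta\min\{1,\abs\tau\}.
 \end{equation*}
 Hence $1\lesssim\abs\tau\lesssim1$, and $\abs\lambda\lesssim\delta$ by~\eqref{eqn:lambda-bound}. Also $\delta\lesssim\abs{L_c(\tau)}\lesssim1$. In each of the three regions of~\eqref{eqn:regions} we conclude that $M\lesssim\delta^{s-b}=\delta^a$.
\end{itemize}
This proves~\eqref{eqn:decay}. Since $a>1$ and $\Gamma$ has finitely many sheets, \eqref{eqn:integrable} follows. Theorem~\ref{thm:curve} now writes $\tr[T(x)^s]$ as a positive mixture of the functions
\begin{equation*}
 L_0(x)^sL_c(x)^{-a},\qquad L_c(x)^sL_c(x)^{-a},\qquad L_1(x)^sL_c(x)^{-a},
\end{equation*}
which come from $\Gamma_1$, $\Gamma_2$ and $\Gamma_3$ respectively. The mixing measure has finite mass $\tr[T(1)^s]$, and the proof is complete.

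\subsection{Proof of Lemma~\ref{lem:main}(ii)}\label{sec:negative}

Put $a=-(p+q)s$ and $b=1$. As before, we may assume that $a>1$ and that the four matrices are positive definite. This time we regularize both pencils, and let $\Gamma$ be the spectral curve of $T=Y_\varepsilon^{q/2}X_\varepsilon^pY_\varepsilon^{q/2}$. Every eigenvalue has the form $\lambda=\inp y{X_\varepsilon^py}/\inp y{Y_\varepsilon^{-q}y}$. Since $p$ and $q$ have the same sign, Lemma~\ref{lem:sector} gives
\begin{equation*}
 \lambda=\abs\lambda e^{i(p+q)k\theta}\quad\text{with }k\in[\varepsilon,1-\varepsilon],
 \qquad0<\abs\lambda\lesssim(\abs\tau^\varepsilon+\abs\tau^{1-\varepsilon})^{p+q}.
\end{equation*}
As $\abs{p+q}\leq2$, the number $\lambda\tau^{-(p+q)/2}$ lies in $\Omega$. Hence
\begin{equation*}
 w=s\log\bigl(\lambda\tau^{-(p+q)/2}\bigr)-\frac a2\log\tau
\end{equation*}
is holomorphic on $\Gamma$, equals $s\log\lambda$ over $(0,\infty)$, and has $\kappa=-ak$. Thus $\Gamma=\Gamma_1$. Lemma~\ref{lem:affine}(iii) gives $\abs{L_c(\tau)}\lesssim\delta\min\{1,\abs\tau\}$, so $M=\abs\lambda^s\abs{L_c(\tau)}^a$ satisfies~\eqref{eqn:decay}. By Theorem~\ref{thm:curve}, $\tr[T(x)^s]$ is a positive mixture of the functions $L_c^{-a}=L_c^{ps}L_c^{qs}$, as required.

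\subsection{Proof of Lemma~\ref{lem:main}(iii)}\label{sec:necessity}

Most of the obstructions come from $2\times2$ matrices with one very large eigenvalue.

\begin{lem}\label{lem:limits}
Let $A=(A_{ij})$ be a real positive definite $2\times2$ matrix. Put $S=A_{11}-A_{12}^2/A_{22}$ and $A_R=\diag(1,R)\,A\,\diag(1,R)$. As $R\to\infty$,
\begin{align*}
 (A_R^r)_{11}&\to S^r&&\text{if }r<1,&
 R^{2-2r}(A_R^r)_{11}&\to A_{12}^2A_{22}^{r-2}&&\text{if }r>1,\\
 \tr[A_R^r]&\to S^r&&\text{if }r<0,&
 R^2(A_R^r)_{22}&\to A_{12}^2A_{22}^{-2}S^r&&\text{if }r<-1.
\end{align*}
\end{lem}
\begin{proof}
See Appendix~\ref{appdx:limits}.
\end{proof}

Write $\mathcal C=\mathcal C(ps,qs)$, and recall that this cone is closed under pointwise limits. Let $A(x)$ be a real $2\times2$ pencil and $\ell(x)$ a scalar pencil. Evaluate $\Psi_{p,q,s}$ at $A_R(x)$ and $\ell(x)(e_ie_i^\top+\varepsilon\mathbb I)^{1/q}$, and let $\varepsilon\to0$. This shows that
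\begin{equation}\label{eqn:entries}
 x\mapsto\ell(x)^{qs}\bigl((A_R(x)^p)_{ii}\bigr)^s\quad\text{belongs to }\mathcal C,\qquad i=1,2.
\end{equation}
The same holds with $p$ and $q$ exchanged. We will use the two pencils
\begin{equation*}
 A(x)=\begin{bmatrix}1+x&1-x\\1-x&1+x\end{bmatrix},\qquad
 B(x)=\begin{bmatrix}x&x\\x&1+2x\end{bmatrix}.
\end{equation*}
For $B(x)$, the Schur complement in Lemma~\ref{lem:limits} is $S(x)=x(1+x)/(1+2x)$.

\paragraph{Restrictions on the inner exponents}
Suppose $\abs p>1$. Applying~\eqref{eqn:entries} and Lemma~\ref{lem:limits} to $A(x)$ gives a nonzero element of $\mathcal C$ that vanishes at $x=1$. This is impossible, because the value at $1$ is the mass of the measure.

Suppose $0<p<1$. Using $B(x)$ instead gives $\ell^{qs}S^{ps}\in\mathcal C$. Choose $\ell=1$ if $q>0$, and $\ell=1+2x$ if $q<0$. At $\tau=-\frac12+i\varepsilon$, the continuation of this function has modulus of exact order $\varepsilon^{\min\{qs,0\}-ps}$ as $\varepsilon\downarrow0$. By Lemma~\ref{lem:affine}(i), every element of $\mathcal C$ is $O(\varepsilon^{\min\{qs,0\}})$ there, a contradiction.

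Neither argument uses $p\geq q$, so both apply to $q$ as well. Hence $p,q\in[-1,0)\cup\{1\}$.

\paragraph{The case $q<0$}
Put $a=-qs$ if $p=1$, and $a=-(p+q)s$ if $p<0$. We must show that $a\geq1$. In both cases $S^{-a}\in\mathcal C$. For $p=1$ this follows from the exchanged form of~\eqref{eqn:entries}, and for $p<0$ it follows from $\Psi_{p,q,s}(B_R,B_R)=\tr[B_R^{-a}]$.

If $p=1$, then $a\leq s$, so $L_c(x)^sL_{c'}(x)^{-a}\geq c^s$ for $x\geq1$. Since $S(x)^{-a}\to0$ as $x\to\infty$, the measure is concentrated on $c=0$. In both cases, therefore,
\begin{equation*}
 \Bigl(\frac{1+2x}{1+x}\Bigr)^a=x^aS(x)^{-a}=\int\Bigl(\frac x{L_c(x)}\Bigr)^{a_1}\Bigl(\frac x{L_{c'}(x)}\Bigr)^{a_2}d\mu(c,c')
\end{equation*}
with $a_1,a_2\geq0$ and $a_1+a_2=a$. On $(0,1)$, each integrand lies between $x^a$ and $1$, and it is either identically $1$ or tends to $0$ as $x\downarrow0$. So the integral is either constant, or exceeds its limit at $0$ by at least a positive multiple of $x^a$. The left-hand side is $1+ax+O(x^2)$, which forces $a\geq1$.

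\paragraph{The case $p=q=1$}
Suppose $s\neq1$. The eigenvalues of $\diag(1,x)B(x)$ are $x\nu_\pm$, where $\nu_\pm$ are the roots of
\begin{equation*}
 \nu^2-2(1+x)\nu+(1+x)=0.
\end{equation*}
Hence $x^sh(x)\in\mathcal C(s,s)$, where $h=\nu_+^s+\nu_-^s$. The function $x^sh(x)$ tends to $0$ as $x\downarrow0$, so its measure is concentrated on $\{c=1\}\cup\{c'=1\}$. Dividing by $x^s$ gives
\begin{equation}\label{eqn:h}
 h(x)=\int_{[0,1]}L_c(x)^s\,d\mu(c)
\end{equation}
for a finite positive measure $\mu$. Since $1+x=\nu^2/(2\nu-1)$, the roots lie in $\Omega$ whenever $1+x\in\Omega$. Thus $h$ is holomorphic on $\mathbb C\setminus(-\infty,-1]$. For $-1<x<0$ the roots are complex conjugates, so $h$ is real there and $\abs{h(x)}\leq2(1+x)^{s/2}$.

We claim that $\mu$ is concentrated at $c=\frac12$.
\begin{itemize}
 \item If $s$ is not an integer, continue~\eqref{eqn:h} through the upper half-plane to $x\in(-1,0)$. Its imaginary part is $\sin(\pi s)\int_{\{L_c(x)<0\}}\abs{L_c(x)}^s\,d\mu$, which must vanish. So $1-2c\geq0$ almost everywhere, and letting $x\downarrow-1$ gives $\int(1-2c)^s\,d\mu=0$.
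 \item If $s$ is an even integer, then $h$ is a polynomial and $\int(1-2c)^s\,d\mu=h(-1)=0$.
 \item If $s\geq3$ is an odd integer, then $h$ is a polynomial with $h(-1)=h'(-1)=0$, and $\int(1-2c)^{s-1}\,d\mu=h(-1)+2h'(-1)/s=0$.
\end{itemize}
This proves the claim, so $h(x)/(1+x)^s$ is constant. But this ratio equals $2$ at $x=0$ and tends to $2^s$ as $x\to\infty$. The contradiction completes the proof.

\section{Applications}

\subsection{Mixtures of quantum states}\label{sec:states}

\begin{proof}[Proof of Corollary~\ref{cor:states}]
With $t=2\lambda-1$, the pair $(\rho_\lambda,\sigma_\lambda)$ is a line. Let $\mu$ be the measure on $\{-1,1\}\times[-1,1]$ given by Theorem~\ref{thm:sandwiched}, and let $\mu_\pm$ be the masses of the sets $\{u=\pm1\}$. Both masses are positive. Otherwise the right-hand side of~\eqref{eqn:classical} would tend to $0$ at one endpoint, whereas $\Psi_\alpha\geq1$ on density matrices~\cite{MDSFT}. Let $h=1/(2\mu_\pm)$ on $\{u=\pm1\}$, and define, for $\lambda\in[0,1]$,
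\begin{equation*}
 dP_\lambda=(1+ut)\,h\,d\mu,\qquad d\tilde Q_\lambda=(1+vt)\,h^{\alpha/(\alpha-1)}\,d\mu.
\end{equation*}
These measures are affine in $\lambda$, and $P_0,P_1$ are probability measures. The factors of $h$ cancel in the classical quasi-relative entropy, so $D_\alpha(P_\lambda\|\tilde Q_\lambda)=D_\alpha(\rho_\lambda\|\sigma_\lambda)$ for $\lambda\in(0,1)$. Add one point to the space, and give it mass under $\tilde Q_0$ and $\tilde Q_1$ so that these have the same total mass $e^C$. This leaves the divergence unchanged, and $Q_\lambda=e^{-C}\tilde Q_\lambda$ has the required property. An example that excludes $C=0$ is given in Appendix~\ref{appdx:normalization}.
\end{proof}

\subsection{Derivatives and compatibility}\label{sec:derivatives}

Theorem~\ref{thm:sandwiched} reduces Corollary~\ref{cor:derivatives} to the following scalar estimate.

\begin{lem}\label{lem:coefficients}
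Let $\nu\geq0$ and $v\in[-1,1]$. Each Taylor coefficient of $(1+t)^\nu(1-vt)^{-\nu-3}$ at $0$ is bounded in modulus by the corresponding coefficient for $v=1$.
\end{lem}
\begin{proof}
See Appendix~\ref{appdx:coefficients}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:derivatives}]
Differentiating~\eqref{eqn:classical} twice gives
\begin{equation*}
 F''(t)=\alpha(\alpha-1)\int(u-v)^2(1+ut)^{\alpha-2}(1+vt)^{-\alpha-1}\,d\mu(u,v),
\end{equation*}
where $u=\pm1$ on the support of $\mu$. Differentiate $k-2$ more times at $0$ and apply Lemma~\ref{lem:coefficients} with $\nu=\alpha-2$, replacing $t$ by $-t$ when $u=-1$. This gives the inequality. For $X=H=Y=-V=\mathbb I$ we have $F''(t)=4n\alpha(\alpha-1)(1+t)^{\alpha-2}(1-t)^{-\alpha-1}$, so equality holds for every $k$.
\end{proof}

Following Nesterov and Nemirovskii~\cite[Definition 5.1.1]{NN}, up to a change of sign, a convex function of $(X,Y)$ is called $\beta$-compatible with its domain if its restriction $F$ to every line satisfies
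\begin{equation}\label{eqn:compatible}
 \abs{F'''(0)}\leq3\beta F''(0).
\end{equation}
For $\Psi_\alpha$ with $\alpha\geq2$, Corollary~\ref{cor:derivatives} gives $\beta=(2\alpha-1)/3$. He, Saunderson and Fawzi~\cite[Section 6]{HSF} also ask how far their compatibility results extend within the family $\Psi_{p,q,s}$. The first obstruction in Section~\ref{sec:necessity} rules out most of the convexity range with $p>1$.

\begin{prop}\label{prop:incompatible}
Let $p>1$, $q\neq0$ and $s\in(0,1)\cup(1,\infty)$. There is no $\beta>0$ for which $\Psi_{p,q,s}$ satisfies~\eqref{eqn:compatible} along all lines of $2\times2$ matrices.
\end{prop}
\begin{proof}
Suppose there is such a $\beta$. Recentring a line at $t$ and scaling its direction by $1-\abs t$ gives $\abs{F'''(t)}\leq6\beta F''(t)$ for $\abs t\leq\frac12$. By Gr\"onwall's inequality, $F''(t)\leq e^{6\beta}F''(t')$ for all $t,t'\in[-\frac12,\frac12]$. So for $0<h<\frac14$, each of the centred second differences of $F$ with step $h$ at $0$ and at $\frac14$ is at most $e^{6\beta}$ times the other. This property is preserved by positive multiples and pointwise limits.

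Let the first argument be $A_R$ with $A=\left[\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\right]$, and let the second be the constant matrix $(e_1e_1^\top+\varepsilon\mathbb I)^{1/q}$. Letting $\varepsilon\to0$ and using Lemma~\ref{lem:limits}, we find that $\abs t^{2s}$ has the same property. Its two second differences are $2h^{2s}$ and $\bigl(2s(2s-1)4^{2-2s}+o(1)\bigr)h^2$. Letting $h\to0$ forces $s=1$.
\end{proof}

\section{Conclusion}

We have determined which of the functions $\Psi_{p,q,s}$ are indistinguishable from their commutative versions on every line. Among the $\alpha$-$z$ R\'enyi entropies of positive order, these are the sandwiched entropies of order $\alpha\geq2$. For those orders, every linear inequality along a line reduces to a calculation with scalars.

Two questions remain. First, the representing measure is not unique in general, and we have shown that the constant in Corollary~\ref{cor:states} is needed only for $\alpha=2$. We do not know how the smallest possible value of $\abs C$ depends on $\alpha$ and on the dimension. Second, our proof uses a spectral curve with finitely many sheets. In view of~\cite{PRT}, it would be interesting to know whether Theorem~\ref{thm:sandwiched} holds in von Neumann algebras.

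\appendix

\section{Auxiliary proofs}

\subsection{Proof of Lemma~\ref{lem:sector}}\label{appdx:sector}

The numerical range of $Z_\varepsilon(\tau)$ consists of positive combinations of $\tau^\varepsilon$ and $\tau^{1-\varepsilon}$, which gives the statement about the spectrum.

Let $0<r\leq1$. If $\im B\succ0$, then $\im B^r\succ0$. For $r<1$ this follows from
\begin{equation*}
 B^r=\frac{\sin\pi r}\pi\int_0^\infty\bigl(\mathbb I-u(B+u\mathbb I)^{-1}\bigr)u^{r-1}\,du
\end{equation*}
and $\im(B+u\mathbb I)^{-1}\prec0$. The same applies to $-B^*$, whose $r$-th power is $e^{i\pi r}(B^r)^*$. Hence $\inp y{B^ry}$ is nonzero and has argument in $(0,r\pi)$ for every $y\neq0$.

The matrix $Z_\varepsilon(\tau)/(\abs\tau^\varepsilon+\abs\tau^{1-\varepsilon})$ belongs to the compact family
\begin{equation*}
 W=(1-u)e^{i\varepsilon\theta}Z_0+ue^{i(1-\varepsilon)\theta}Z_1,\qquad(\theta,u)\in[0,\pi]\times[0,1].
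\end{equation*}
For each $\phi\in((1-\varepsilon)\theta-\pi,\varepsilon\theta)$, the matrix $B=e^{-i\phi}W$ satisfies $\im B\succ0$ and $W^r=e^{ir\phi}B^r$. Thus $\inp y{W^ry}$ is nonzero and has an argument in $(r\phi,r\phi+r\pi)$. By continuity, this choice of argument does not depend on $\phi$, so it lies in $[r\varepsilon\theta,r(1-\varepsilon)\theta]$. For negative exponents, use $\inp y{W^{-r}y}=\overline{\inp{y'}{W^ry'}}$ with $y'=W^{-r}y$. In both cases, the bounds on the modulus follow by compactness in $(\theta,u,y)$.

\subsection{Proof of Lemma~\ref{lem:limits}}\label{appdx:limits}

The matrix $A_R$ has trace $A_{11}+R^2A_{22}$ and determinant $R^2A_{22}S$. Its eigenvalues therefore satisfy $\lambda_+/R^2\to A_{22}$ and $\lambda_-\to S$. Let $\varrho$ be the squared first coordinate of a unit eigenvector for $\lambda_+$. Then
\begin{equation*}
 (A_R^r)_{11}=(1-\varrho)\lambda_-^r+\varrho\lambda_+^r,\qquad(A_R^r)_{22}=\varrho\lambda_-^r+(1-\varrho)\lambda_+^r.
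\end{equation*}
Taking $r=1$ gives $\varrho=(A_{11}-\lambda_-)/(\lambda_+-\lambda_-)$, so $R^2\varrho\to A_{12}^2/A_{22}^2$. The four limits follow.

\subsection{The additive constant in Corollary~\ref{cor:states}}\label{appdx:normalization}

Let
\begin{equation*}
 Y(x)=\diag(4,x,\tfrac32x),\qquad
 \Delta=\begin{bmatrix}2&1&0\\1&-\frac12&0\\0&0&-\frac32\end{bmatrix},\qquad X(x)=Y(x)+(x-1)\Delta.
\end{equation*}
Both $X(x)$ and $Y(x)$ are pencils with trace $4+\frac52x$. Let $\rho_i$ and $\sigma_i$ be their coefficients, normalized to have unit trace. A direct computation gives
\begin{equation*}
 \Psi_2(X(x),Y(x))=4+\tfrac52x+(x-1)^2h(x),\qquad h(x)=1+\frac7{4x}+\frac1{\sqrt x}.
\end{equation*}
Suppose Corollary~\ref{cor:states} held for these states with $\alpha=2$ and $C=0$. By homogeneity, the left-hand side would equal $\int(\xi_0+x\xi_1)^2/(\eta_0+x\eta_1)$, for nonnegative densities with $\int\xi_0=\int\eta_0=4$ and $\int\xi_1=\int\eta_1=\frac52$. At $x=1$ we have equality in the Cauchy--Schwarz inequality, so $\xi_0+\xi_1=\eta_0+\eta_1$. The function $g=\xi_1-\eta_1=\eta_0-\xi_0$ then satisfies
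\begin{equation*}
 -\eta_1\leq g\leq\eta_0,\qquad h(x)=\int\frac{g^2}{\eta_0+x\eta_1}.
\end{equation*}
A Stieltjes transform determines its measure. Hence the image of the density $g^2/\eta_1$ on $\{\eta_1>0\}$ under $u=\eta_0/\eta_1$ consists of an atom of mass $\frac74$ at $0$ and the density $1/(\pi\sqrt u)$ on $(0,\infty)$. Integrating $\min\{1,u^{-2}\}$ against it gives
\begin{equation*}
 \frac74+\frac8{3\pi}=\int_{\{\eta_1>0\}}\frac{g^2\eta_1}{\max\{\eta_0,\eta_1\}^2}\leq\frac52.
\end{equation*}
This is false, since $9\pi<32$.

\subsection{Proof of Lemma~\ref{lem:coefficients}}\label{appdx:coefficients}

Write $g(t)=\sum_ig_it^i$ for the function in the lemma, and $G(t)=\sum_iG_it^i$ for the case $v=1$. The function $((1+t)/(1-t))^\nu$ has nonnegative coefficients, because its logarithm does. Hence so do $G$ and
\begin{equation*}
 (1-t)G'-(\nu+3)G=\nu\Bigl(\frac{1+t}{1-t}\Bigr)^\nu\frac1{(1-t^2)(1-t)}.
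\end{equation*}
It follows that
\begin{equation}\label{eqn:growth}
 (i+1)G_{i+1}\geq(i+\nu+3)G_i.
\end{equation}
In particular, $G_i$ is at least the $i$-th coefficient of $(1-t)^{-\nu-3}$.

If $v\leq0$, then $\log g(-t)=\sum_{i\geq1}\bigl((\nu+3)\abs v^i-\nu\bigr)t^i/i$. These coefficients are bounded in modulus by those of $-(\nu+3)\log(1-t)$, and exponentiating gives $\abs{g_i}\leq G_i$.

If $v\geq0$, the equation $(1+t)(1-vt)g'=(\nu+(\nu+3)v+3vt)g$ gives, with $g_{-1}=0$,
\begin{equation*}
 (i+1)g_{i+1}=(1-v)(\nu-i)g_i+v\bigl[(2\nu+3)g_i+(i+2)g_{i-1}\bigr].
\end{equation*}
We have $g_0=G_0=1$. Suppose the bound holds up to index $i$. Then $\abs{(\nu-i)g_i}\leq(i+1)G_{i+1}$ by~\eqref{eqn:growth}. The bracket is also at most $(i+1)G_{i+1}$ in modulus, by the recurrence for $v=1$. Hence $\abs{g_{i+1}}\leq G_{i+1}$, and the lemma follows by induction.

\end{document}
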